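# THE AUBIN PROPERTY AT A MINIMIZER DOES NOT IMPLY STRONG REGULARITY IN INFINITE-DIMENSIONAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On every infinite-dimensional real Hilbert space we construct a function with Lipschitz gradient that has a global minimizer with quadratic growth, whose gradient is metrically regular on the whole space, and whose other critical points accumulate at the minimizer. This disproves the Hilbert space version of a conjecture of Drusvyatskiy, Mordukhovich, and Nghia. We deduce that there is an infinite-dimensional conic program, with a quadratic objective and an affine nondegenerate constraint, whose canonically perturbed KKT system has the Aubin property at the global solution and is not strongly regular there. The conjecture in finite dimensions is not decided.

**Key words.** Aubin property, strong regularity, metric regularity, conic programming, Hilbert space

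**AMS subject classifications.** 49J53, 90C31, 90C48

## 1. Introduction.

For variational inequalities over polyhedral sets, the Aubin property of the canonically perturbed solution map is equivalent to Robinson's strong regularity [16]. This is the theorem of Dontchev and Rockafellar [5]. Outrata and Ramírez [14] (see also the erratum [13]) took up the nonpolyhedral case for second-order cones, under the assumption that the reference point is a *local minimizer*. This raises the question of whether minimality alone, with no structure of the cone, forces the equivalence.

We study this question for the conic program

$$\text{(CP)}\qquad \operatorname*{Min}_z\ q(z);\quad g(z)\in\mathcal K,$$

where $q$ and $g$ are smooth and $\mathcal K$ is a closed convex cone in a Hilbert space. Its *KKT map* and *critical point map* are

$$S^e(\eta,b):=\{(z,y)\mid \eta=Dq(z)+Dg(z)^*y,\ y\in N_{\mathcal K}(g(z)+b)\},$$

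$$S(\eta):=\{z\mid \eta\in Dq(z)+Dg(z)^*N_{\mathcal K}(g(z))\}.$$

Much is now known in finite dimensions. The equivalence holds at local minimizers of second-order cone programs [3] and of semidefinite programs [4]. Ma and Sun [12] proved it at arbitrary solutions for all $C^2$-cone reducible sets. Gfrerer and Outrata [7] obtained it for convex composite problems at minimizers satisfying a condition necessary for variational sufficiency. It fails for $C^{1,1}$ data [11] and for a semialgebraic convex set in $\mathbb R^3$ [12], but these examples concern saddle points. See also [10].

For minimizers, Drusvyatskiy, Mordukhovich, and Nghia [6, Conjecture 4.7] conjectured that metric regularity of the subdifferential implies strong metric regularity for every prox-regular and subdifferentially continuous function. Ouyang and Milzarek [15] proved this for definable functions on $\mathbb R^n$.

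The statement makes sense in a Hilbert space, and the usual infinite-dimensional obstruction does not apply to it. Indeed, a Hessian is self-adjoint, so it cannot be surjective without being injective. Our main result, Theorem 11, shows that the statement is nevertheless false there. It fails for a $C^{1,1}$ function, at a global minimizer with quadratic growth, and under global metric regularity. Theorem 13 transfers the example to (CP). To our knowledge, no counterexample at a minimizer was known in any Hilbert space.

We start from a strongly convex function and cut into it a dense family of narrow valleys, each in a new coordinate direction. The proof has three ingredients.

(i) Inside a valley the Hessian has exactly one negative direction and is uniformly invertible. Regularity is lost on the boundary of the valley, but later valleys, whose tips accumulate there, restore it.

(ii) The function is concave along the floor of a valley, so every valley must end before its floor reaches the minimal value. We close it in such a way that the function remains locally strongly convex outside the valley.

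(iii) A new valley can always be started uphill and kept away from all earlier ones by a slight bending of its axis.

The use of ever new coordinate directions to obtain linear openness on $\ell^2$ goes back to Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [1], whose mappings are not required to be gradients.

The paper is organized as follows. Section 2 contains a criterion for metric regularity and a planar model of one valley. Section 3 carries out the construction and proves the main result. Section 4 deals with conic programs, and section 5 concludes.

We write $\operatorname{Gr}$ for the graph of a multifunction, $N_C$ and $T_C$ for normal and tangent cones, and $\operatorname{lin}$ for the lineality space. $D^2f(x)[h]$ is the value of the Hessian quadratic form at $h$. For functions of two real variables, subscripts denote partial derivatives. The standard basis of $\ell^2$ is $e_0,e_1,\dots$, and $x_j:=\langle x,e_j\rangle$, $H_k:=\operatorname{span}\{e_0,\dots,e_k\}$.

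## 2. Preliminaries.

### 2.1. A criterion for metric regularity.

A multifunction $\Sigma$ has the *Aubin property* around $(\bar\eta,\bar x)\in\operatorname{Gr}\Sigma$ if $\operatorname{dist}(x,\Sigma(\eta'))\le\kappa\|\eta-\eta'\|$ for some $\kappa$, all $\eta,\eta'$ near $\bar\eta$, and all $x\in\Sigma(\eta)$ near $\bar x$. Equivalently, $\Sigma^{-1}$ is metrically regular. *Strong regularity* requires in addition that $\Sigma$ be locally single-valued. In particular, $\bar x$ must then be isolated in $\Sigma(\bar\eta)$.

A continuous function $f$ on a Hilbert space is *weakly convex* if $f+\frac L2\|\cdot\|^2$ is convex for some $L>0$. Its Fréchet subdifferential $\partial f$ then has closed graph.

**Definition 1.** *A pair $(x,v)\in\operatorname{Gr}\partial f$ is $c$-open if, for every unit vector $e$, there are pairs $(x',v')\in\operatorname{Gr}\partial f\setminus\{(x,v)\}$ arbitrarily close to $(x,v)$ with*

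$$\langle e,v'-v\rangle\ge c\,(\|x'-x\|+\|v'-v\|).$$

If $f$ is $C^2$ near $x$ and $\|D^2f(x)^{-1}\|\le C$, then $(x,\nabla f(x))$ is $c$-open with $c=1/(2C+2)$. The next lemma is a standard slope criterion; cf. [9].

**Lemma 2.** *Let $f$ be weakly convex and let every pair in $\operatorname{Gr}\partial f$ be $c$-open. Then $\operatorname{dist}(x,(\partial f)^{-1}(\eta))\le\frac2c\|\eta-v\|$ for all $(x,v)\in\operatorname{Gr}\partial f$ and all $\eta$.*

*Proof.* Ekeland's principle gives $(\hat x,\hat v)\in\operatorname{Gr}\partial f$ with $\|\hat x-x\|\le\frac2c\|\eta-v\|$ and

$$\|\eta-v'\|\ge\|\eta-\hat v\|-\tfrac c2(\|x'-\hat x\|+\|v'-\hat v\|)\qquad\forall (x',v')\in\operatorname{Gr}\partial f.$$

If $\hat v\ne\eta$, put $e=(\eta-\hat v)/\|\eta-\hat v\|$. Then $\|\eta-v'\|=\|\eta-\hat v\|-\langle e,v'-\hat v\rangle+o(\|v'-\hat v\|)$, which contradicts $c$-openness. □

### 2.2. Two planar profiles.

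Below, $t$ is the position along an axis and $r\ge0$ is the distance from it. The first profile describes a valley of depth $A$ and radius $R$.

**Lemma 3.** *Let $A,R$ be positive $C^2$ functions of $t$. Put $\rho=r/R$, $m=2A/R$, $\lambda=2A/R^2$, and $G=A(1-\rho)^2$. Then $G_r=-m(1-\rho)$ and*

$$D^2G[(\alpha,\beta)]=\lambda(\beta-\kappa\alpha)^2+Q\alpha^2,$$

*where $\kappa=\rho R'+(1-\rho)Rm'/m$ and*

$$Q=(1-\rho)^2\big(A''-2A(m'/m)^2\big)+2\rho(1-\rho)AR''/R.\tag{2.1}$$

*Proof.* Differentiate $G$ twice, and $G_r$ once, along a curve $\rho=\text{const}$. In the basis $(1,\rho R')$, $(0,1)$, the Hessian has diagonal entries $A''(1-\rho)^2+m\rho(1-\rho)R''$ and $\lambda$, and off-diagonal entry $-m'(1-\rho)$. Now complete the square. □

The second profile closes a valley.

**Lemma 4.** *There are $\varepsilon_0\in(0,\frac14)$, $C_0>0$, and a nonnegative, piecewise $C^2$ function $\Gamma(\tau,y)$ of class $C^{1,1}$ on $[\frac12,\infty)\times[0,\infty)$ with the following properties, where $E:=\{y<\tau^{3/4},\ \tau+\varepsilon_0y<2\}$.*

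(a) *$\Gamma=\tau(1-y\tau^{-3/4})_+^2$ for $\tau\le1$. Further, $\Gamma=0$ for $y\ge2$, $\Gamma=0$ outside $E$ for $\tau\le\frac32$, and $\Gamma$ does not depend on $\tau$ for $\tau\ge3$.*

(b) *$\Gamma$ is $C^2$ on $E$. On $E\cap\{\tau\ge1\}$ one has $\Gamma_y(\tau,0)<0$ and*

$$|\Gamma-\tau|+|\Gamma_\tau-1|\le C_0y,\quad \tfrac y{10}\le\Gamma_{\tau\tau}\le C_0y,\quad \Gamma_y\le C_0y,\quad|\Gamma_{yy}|\le C_0.$$

(c) *Outside $\overline E$ one has $\Gamma_\tau\ge0$, $|\Gamma_y|\le C_0y$, $|\Gamma_{yy}|\le C_0$, and $D^2\Gamma[(\alpha,\beta)]\le-\Gamma_\tau\alpha^2+C_0\beta^2$.*

*Proof.* Take a smooth $\zeta\ge0$ with $\zeta(y)=y$ near $0$ and $\zeta(y)=0$ for $y\ge\frac12$. Put

$$\Gamma^1:=\tau(1-y\tau^{-3/4})^2+2^{5/4}(\tau-1)_+^3\zeta(y),\qquad n(\tau):=2\tau^{1/4}-2^{5/4}(\tau-1)_+^3.$$

Then $\Gamma^1_y(\tau,0)=-n(\tau)$. The function $n$ is concave and positive on $(0,2)$, with $n(2)=0$ and $n'(2)<0$. Set $\Gamma=\Gamma^1$ on $\overline E$. Since $\Gamma^1_{\tau\tau}\ge\frac38y\tau^{-7/4}$, (b) holds.

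Let $y_0$ solve $y_0^{4/3}+\varepsilon_0y_0=2$. On the polygon $D:=\{0\le y\le y_0,\ 2-\varepsilon_0y\le\tau\le3\}$ put

$$\Gamma^2:=\Gamma^1+\frac1{\varepsilon_0}\int_2^{\tau+\varepsilon_0y}n(s)\,ds.$$

This function is smooth and agrees with $\Gamma^1$ to first order on the line $\tau+\varepsilon_0y=2$. Moreover, $\Gamma^2_y(\tau,0)=0$ for $\tau\ge2$, so $\Gamma^2_y=O(y)$ on $D$.

For small $\varepsilon_0$ we have $\Gamma^2_{\tau\tau}\le-1-\max_D|\Gamma^1_\tau|$. On the line just mentioned, $\Gamma^2_\tau\ge0$, with equality only at $y=y_0$. Hence $\Gamma^2_\tau(\cdot,y)$ has a unique zero $\hat\tau(y)<3$, which depends smoothly on $y$.

For $y\le y_0$ and $\tau\ge2-\varepsilon_0y$ put $\Gamma(\tau,y):=\Gamma^2(\min\{\tau,\hat\tau(y)\},y)$. Put $\Gamma=0$ at all remaining points. The pieces match to first order. For $\tau\le\hat\tau(y)$ in $D$ we have $\Gamma_{\tau\tau}\le-1-\Gamma_\tau$, and beyond $\hat\tau(y)$ the function depends on $y$ only. This gives (a) and (c). □

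### 2.3. The model valley.

Let $\Phi''(u)=(1-|u|)_+$ and $\Phi=0$ on $(-\infty,-1]$. Then $\Phi(u)=u$ for $u\ge1$. For large constants $N,K$ define

$$P(t,r):=\tfrac12(t^2+r^2)+\Phi\big(\tfrac K2(t^2+r^2-1)\big),\quad A_*(t):=P(t,0),\quad R_*:=(NK)^{-1/2}A_*^{3/4}.$$

The steep rise of $P$ at radius $1$ will allow a valley to be closed inside a narrow cone.

**Lemma 5.** *Let $N$ be large and $K$ large in terms of $N$. There are numbers $1+\frac3K\le t_1<t_2\le\frac{21}{20}$, a Lipschitz function $\bar R$ on $[0,2]$, and a function $G^*\ge0$ on $(0,2]\times[0,\infty)$, of class $C^{1,1}$ for $t\ge\frac14$, with the following properties. Here $V_*:=\{r<\bar R(t)\}$, $F^*:=P-G^*$, and $w:=G^*/A_*$.*

(a) *For $t\le t_1$ one has $\bar R=R_*$ and $w=(1-r/R_*)_+^2$. Further, $\bar R\le t/40$, the ratio $\bar R(t)/(t_2-t)$ has a positive lower bound on $[\frac12,t_2)$, and $\bar R<0$ beyond $t_2$. For $t\ge t_1$, $w$ vanishes unless $t\le\frac{11}{10}$ and $r\le\frac1{40}$. Finally, $w\le K/100$.*

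(b) *$D^2F^*$, taken from inside $V_*$, is indefinite on $\overline{V_*}\cap\{\frac14\le t\le t_1\}$.*

(c) *$G^*$ is $C^2$ on $V_*$. On $V_*\cap\{t\ge t_1\}$ one has $G^*_r(t,0)<0$, $F^*_{tt}\le-r$, $G^*_{rr}\le K/50$, and $G^*_r\le Kr/50$. There $w-1$, $w_t$, and $w_{tt}$ are $O(r)$.*

(d) *Outside $\overline{V_*}$, $G^*$ is $C^2$ as an even function of $r$, $D^2G^*\preceq\frac K{50}I$, and $|G^*_{rr}|,\,|G^*_r|/r\le K/50$.*

*Proof.* Write $A=A_*$, $\tau=A(t)/N^4$, and $y=r\sqrt K N^{-5/2}$. Then $r<R_*$ means $y<\tau^{3/4}$. Define $t_1,t_2$ by $\tau=1,2$, and put

$$\bar R:=N^{5/2}K^{-1/2}\min\{\tau^{3/4},(2-\tau)/\varepsilon_0\}.$$

For $t\ge t_1$ we have $P=\frac12((K+1)(t^2+r^2)-K)$, so $A'\ge K+1=A''$. There we put $G^*:=N^4\Gamma(\tau,y)\chi(t)$, where $\chi$ is a fixed smooth cutoff, equal to $1$ for $t\le\frac{21}{20}$ and to $0$ for $t\ge\frac{13}{12}$. For $t\le t_1$ we define $G^*$ by (a). Then all of (a) holds for large $K$.

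Where $\chi=1$ we have $G^*_{rr}=\frac KN\Gamma_{yy}$, $G^*_r/r=\frac KN\Gamma_y/y$, and

$$D^2G^*[(\alpha,\beta)]=N^4D^2\Gamma\big[(N^{-4}A'\alpha,\ \sqrt KN^{-5/2}\beta)\big]+\Gamma_\tau A''\alpha^2.$$

On $V_*$ this gives $F^*_{tt}\le y\,(C_0A''-A'^2/(10N^4))\le-r$. Outside $\overline{V_*}$ it gives $D^2G^*[(\alpha,\beta)]\le C_0\frac KN\beta^2$. The cutoff acts only where $\tau\ge3$, and for fixed $N$ its derivatives contribute $O(\sqrt K)$. Thus (c) holds, and so do the inequalities in (d), with $K/100$ in place of $K/50$.

To obtain $C^2$ smoothness outside $\overline{V_*}$ we use fine smoothing as in [8]. Extend $G^*$ evenly in $r$. On the open set $O:=\{t>t_1,\ |r|>\bar R(t)\}$, replace it by $\sum_i\varphi_i\,(G^**\mu_i)$, with an even locally finite partition of unity $\varphi_i$ and even mollifiers $\mu_i$.

For sufficiently small radii, values and gradients change by at most $\epsilon\min\{1,\operatorname{dist}(\cdot,\partial O)\}^2$. The new Hessian is within $\epsilon$ of a convex combination of nearby old ones. The function remains $C^{1,1}$ across $\partial O$. For $t>t_2$, the bound on $G^*_r/r$ follows from that on $G^*_{rr}$. For $t\le t_2$ it follows from $\operatorname{dist}(\cdot,\partial O)\le r$. For small $\epsilon$ and small radii, (a) is preserved and (d) holds.

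It remains to prove (b). For $R=R_*$, Lemma 3 gives $\kappa\ge0$ and

$$Q=(1-\rho)\Big[(1+\tfrac\rho2)A''-(1+2\rho)\frac{A'^2}{8A}\Big]\le\max\Big\{0,\ A''-\frac{A'^2}{8A}\Big\}.$$

Put $u_0=\frac K2(t^2-1)$ and $u=u_0+\frac K2r^2$. Then

$$D^2P[(1,\kappa)]\ge1+K\Phi'(u_0)+K^2t^2\Phi''(u)=A''-K^2t^2(\Phi''(u_0)-\Phi''(u)).$$

Suppose that $\Phi''(u)<\Phi''(u_0)$. Then $u>0$ and $u_0<1$. Consequently $A\le2$, $u-u_0\le2/N$, and $A'\ge Kt/4$. For $N>512$ the subtracted term is therefore smaller than $A'^2/(8A)$. Hence $D^2F^*[(1,\kappa)]>0$ in all cases.

We also need a negative direction. If $u_0\le1$, then $P_{rr}\le3K$ and $\lambda\ge NK$, so $F^*_{rr}<0$. If $u_0\ge1$, then $A'^2\ge2AA''$, so

$$F^*_{tt}=\tfrac\rho2(1+\rho)A''-\tfrac{3\rho}8(1+2\rho)A'^2/A<0\qquad\text{for }\rho>0.$$

For $\rho=0$ we have $F^*_{tt}=0$ and $F^*_{tr}=m'>0$. □

## 3. Aubin property without local uniqueness.

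Fix $N,K$ as in Lemma 5. For small $\theta>0$ put

$$M:=\theta^{-5},\qquad\sigma:=\theta^{20},\qquad\delta:=\sigma^2.$$

The symbols $O(\cdot)$ and $o(1)$ refer to $\theta\to0$, with constants depending only on $N,K$. The letter $c$ denotes positive constants that may also depend on $\theta$. *No constant depends on the step $k$ of the construction.*

On $\ell^2$ let $\Psi(x):=\chi_0(\log\|x\|)\,\Phi(\frac K2(\|x\|^2-1))$. Here the smooth function $\chi_0$ equals $1$ for $\|x\|\le2$ and decreases to $0$ on a bounded interval, so slowly that $D^2\Psi\succeq-\frac12I$. The starting function is

$$f_0(x):=\tfrac12\|x\|^2+\sum_{n\in\mathbb Z}M^{2n}\Psi(M^{-n}x).$$

For small $\theta$ the summands have disjoint supports. Off the origin, $D^2f_0$ is bounded, $D^2f_0\succeq\frac12I$, and $D^2f_0$ has local Lipschitz constant $O(1/\|x\|)$. For $\theta^4/2\le\|x\|\le2$ we have $f_0(x)=A_*(\|x\|)$.

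Let $\Lambda\ge6$ be a constant, depending only on $N,K$, that is large compared with the bound on $D^2f_0$, the Lipschitz constant of $\bar R$, and the $C^{1,1}$ norms of $G^*$ and $w$ on $\{t\ge\frac14\}$.

### 3.1. The inductive step.

Let $(p^k)_{k\ge1}$ be dense in $\ell^2$, with $0\neq p^k\in H_{k-1}$. We construct functions $f_k$, open *valleys* $V_k$, closed sets $\Omega_k\supset V_k$, and closed balls $B_k$. Put $X_k:=\ell^2\setminus(\{0\}\cup\overline V_1\cup\dots\cup\overline V_k)$.

**Proposition 6.** *For small $\theta$ the construction below can be carried out for all $k$, and the following properties hold.*

(P1) *$f_k=f_{k-1}$ outside $V_k\cup B_k$. The function $f_k$ depends on $(x_{k+1},x_{k+2},\dots)$ only through the norm of this vector.*

(P2) *For $j<k$, the set $\Omega_k\cup B_k$ does not meet $\Omega_j$, and $\operatorname{dist}(x,\Omega_j)\ge\theta x_k$ for $x\in\Omega_k$.*

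(P3) *On $X_k$ the function $f_k$ is $C^2$, and*

$$\tfrac14I\preceq D^2f_k\preceq\Lambda I,\quad\|\nabla f_k\|\le\Lambda\|x\|,\quad\max\{\sigma^2\|x\|^2,\theta\|\nabla f_k\|^2\}\le f_k\le\Lambda\|x\|^2.$$

*Moreover, $\|\nabla f_k(x)\|\ge\theta^2\sigma\|x\|$ outside $\Omega_1\cup\dots\cup\Omega_k$.*

(P4) *For $x\in V_k$ one has $f_k(x)\ge c\|x\|^2$, and every pair $(x,v)\in\operatorname{Gr}\partial f_k$ is $c$-open.*

The function $f_0$ is radial and satisfies (P3). Assume the proposition for all indices below $k$. If $p:=p^k$ lies in an earlier $\Omega_j$, put $f_k=f_{k-1}$ and take $V_k,\Omega_k,B_k$ empty.

Otherwise choose the *scale* $S_k\in\{M^n\mid n\in\mathbb Z\}$ with $\theta^{10}<\|p\|/S_k\le\theta^5$. The function $f_0$ and all the properties above are invariant under $f\mapsto S_k^{-2}f(S_k\,\cdot)$. We therefore describe the step for $S_k=1$. Put

$$v:=\nabla f_{k-1}(p)\in H_{k-1},\qquad t_0:=8\theta^{3/2}\|v\|\le\|p\|.$$

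*The axis.* Lemma 8 will provide a curve

$$\gamma(t)=p+te_k+\theta t\,U(t),\qquad U(t)\in H_{k-1},\quad t\ge0,$$

with the following properties.

(A1) $U$ is smooth, $\|U\|\le8\Lambda^2$, and $\|tU'\|+\|t^2U''\|=O(1/|\log\theta|)$. Near $0$ and for $t\ge t_0/2$, $U$ equals a constant vector $u$.

(A2) $\langle u,v\rangle\ge\|v\|$.

(A3) $\operatorname{dist}(\gamma(t),\Omega_j)\ge3\theta t$ for all $j<k$.

For $x_k\ge0$ we use the coordinates $t=x_k$ and $r=\|x-\gamma(x_k)\|$.

*Recentering.* Let $B_k$ be the ball with center $e_k$ and radius $\frac14$, and let $Tx:=x-p-\theta x_ku$. With a fixed smooth cutoff $\chi_1$, equal to $1$ on $[0,\frac16]$ and to $0$ beyond $\frac15$, put

$$\hat f(x):=f_{k-1}(x)+\chi_1(\|x-e_k\|)\,(f_0(Tx)-f_0(x)).$$

The added term has $C^2$ norm $O(\theta)$. Note that $\|Tx\|^2=t^2+r^2$ for $t\ge t_0$.

*Depth and floor.* Define $A$ and $\psi$ on $[0,2]$ by

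$$A(0)=A'(0)=0,\qquad A''=D^2\hat f(\gamma)[\gamma']+d,\qquad\psi:=\hat f\circ\gamma-A.$$

The function $d$ is continuous. It equals $\delta+|\log\theta|^{-1/2}$ on $[0,t_0/2]$ and decreases to $\delta$ on $[t_0/2,t_0]$. For $t\ge t_0$ we have $\psi''=-d$. By (A1) and (P3),

$$s:=\psi'(t_0)=\theta\langle u,v\rangle+O(\theta^{3/2}\|v\|).$$

Since $\theta^{12}\sigma\le\|v\|\le\Lambda\theta^5$, property (A2) yields

$$\tfrac12\theta^{-7}\sigma^2\le s=O(\theta^6).\tag{3.1}$$

For $t\ge t_0$ we take $d=\delta$, except on $[t_2-2(s+\sigma),t_2]$. On that interval we choose $\delta\le d\le2$ so that

$$\psi'(t_2)=-\sigma.$$

Thus the floor rises slowly and turns down just before its end.

On $[0,t_0]$ the function $\psi$ changes by $O(\theta^{5/2}\|v\|^2)$, while $f_{k-1}(p)\ge\theta\|v\|^2$. On $[t_0,t_2]$ we have $\psi'\ge s/2$ until the final turn, during which $\psi$ loses at most $2\sigma(s+\sigma)=o(s)$. Consequently,

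$$\psi(t)\ge\tfrac12f_{k-1}(p)+\tfrac s4(t-t_0)_+\qquad(0\le t\le t_2).\tag{3.2}$$

Also, $\psi$ and $\psi'$ are $o(1)$ on $[0,2]$.

*The valley.* Let $\chi_2$ be a fixed smooth cutoff, equal to $1$ for $t\le\frac14$ and to $0$ for $t\ge\frac12$. Put $R:=\bar R+\theta t\chi_2$ and

$$G(t,r):=\begin{cases}A(t)(1-r/R(t))_+^2,&0<t\le t_1,\\ A(t)\,w(t,r),&t_1\le t\le2,\end{cases}$$

with $G=0$ for other $t$. Define

$$f_k:=\hat f-G(t,r),\qquad V_k:=\{0<t<t_2,\ r<R(t)\}.$$

Lemma 7 will locate a local minimizer $\gamma(t_3)$ of $f_k$ just beyond the end of the valley. Later valleys must stay away from it, so we put

$$\Omega_k:=\{t\ge0,\ r\le\tilde R(t)\},\qquad\tilde R(t):=\max\{R(t),\ \theta\sigma-|t-t_3|\},$$

with $\tilde R$ constant, and negative, for $t\ge2$.

We record some geometric facts. Objects from step $j$ carry the index $j$.

- One has $\tilde R_j(t)\le t/20$, and $0<\tilde R_j(t)\le2\theta t$ for $0<t\le\theta^4S_j$.
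- The function $\ell_j(x):=\|x-\gamma_j(x_j)\|-\tilde R_j(x_j)$ is $\Lambda$-Lipschitz on $\{x_j\ge0\}$.
- For $x\in\Omega_j$ one has

$$|x_i|\le\frac{x_j}{20}\quad(i>j),\qquad\|x-x_je_j\|\le\frac{x_j}{10}\quad\text{if }x_j\ge\tfrac12\theta^4S_j.\tag{3.3}$$

The cones $\{x\ne0\mid x_j\ge0.9\|x\|\}$ are pairwise disjoint, and the $j$th one contains $B_j$. The $k$th one meets no earlier $\Omega_j$, so $f_{k-1}=f_0$ there.

Property (P1) is now clear. Property (P2) follows from (A3) for $t\le\theta^4$, and from (3.3) for $t\ge\theta^4$ and for $B_k$.

### 3.2. The function outside the valley.

On the cylinder $W_k:=\{|t-1|\le\frac18,\ r\le\frac1{16}\}$ we have $\hat f=P(t,r)$ and $A=A_*-\psi$. Hence

$$f_k=F(t,r):=P-Aw=F^*+\psi w,\qquad F_r\ge r\quad\text{on }W_k.\tag{3.4}$$

The inequality follows from $w_r\le0$ for $t\le t_1$, and from Lemma 5(c), (d) for $t\ge t_1$.

**Lemma 7.** *The function $f_k$ has a critical point $\gamma(t_3)\in X_k$ with $\sigma/\Lambda\le t_3-t_2\le\sigma$, and* (P3) *holds.*

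*Proof.* Outside $W_k\cup\overline V_k$ we have $f_k=\hat f$. This function equals $f_{k-1}$ off $B_k$ and is $O(\theta)$-close to $f_0$ in $C^2$ on $B_k$. So only $W_k\setminus\overline V_k$ needs attention.

There, up to the change of variables $T$, the Hessian consists of the block $D^2F$ and the eigenvalue $F_r/r$. For $t\le t_1$ we have $F=P$. For $t\ge t_1$, Lemma 5(a), (d) and $|\psi''|\le2$ give $D^2F\succeq\frac K2I$. This proves the Hessian bounds. The upper bounds on $f_k$ and $\nabla f_k$ are clear.

Since $\nabla F(t_2,0)=(-\sigma,0)$, the function $F(\cdot,0)$ has a critical point $t_3$ as stated. From (3.1), (3.2), (3.4), and $F_{tt}(t,0)\ge2$ for $t>t_2$, we get

$$F(t,r)\ge2\sigma^2+\tfrac12r^2+\tfrac12(t-t_2)_+^2.$$

Outside $\overline V_k$ we have $(t_2-t)_+=O(r)$ by Lemma 5(a). Therefore $\|\nabla F\|=O(\sigma+r+(t-t_2)_+)$, and both lower bounds on $f_k$ follow.

Finally, let $\eta=\|\nabla F(t,r)\|$ at a point outside $\overline V_k$. Then $r\le\eta$, so $(t,r)$ is within $O(\eta)$ of a point $(t',0)$ with $t'\ge t_2$. There $F_t=O(\eta)$, whence $t'-t_3=O(\eta)$. Thus $r+|t-t_3|=O(\eta)$. Outside $\Omega_k$ the left-hand side exceeds $\theta\sigma$, which gives the last assertion of (P3). □

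In particular, $\Omega_k$ is the disjoint union of $\overline V_k$ and a small double cone around $\gamma(t_3)$.

### 3.3. Choice of the axis.

The next lemma uses only the steps preceding the $k$th.

**Lemma 8.** *There is a curve $\gamma$ satisfying* (A1)–(A3).

*Proof.* For $j<k$ with $\Omega_j\neq\emptyset$ and $p_j>0$, let $\omega_j\in H_{k-1}$ be the unit vector in the direction of $p-\gamma_j(p_j)$. If this difference vanishes, take $\omega_j=e_0$. Note that $\ell_j(p)>0$.

*The vector $u$.* At most one such index $j=j_0$ satisfies $p_j>\theta^4S_j$ and $p_j\ge0.9\|p\|$. Put

$$u:=2v/\|v\|+5\Lambda\omega_{j_0},$$

omitting the second term if there is no such index.

If $p\in W_{j_0}$, then $\langle\omega_{j_0},v\rangle\ge0$ by (3.4). Otherwise $v=\nabla f_0(p)+O(\theta\|p\|)$. Here $\nabla f_0(p)$ is a positive multiple of $p$ of norm at least $\|p\|/2$, and

$$\langle\omega_{j_0},p\rangle\ge-\|\gamma_{j_0}(p_{j_0})-p_{j_0}e_{j_0}\|=-O(\theta\|p\|).$$

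In both cases (A2) follows.

*The bending.* Let $J$ be the set of indices $j$ with $0<p_j\le\theta^4S_j$ for which the first of the intervals

$$I_j:=[\theta^{-3/4}\ell_j(p),\ \theta^{7/4}p_j]\ \subset\ I_j^+:=[\theta^{-1/2}\ell_j(p),\ \theta^{3/2}p_j]$$

is nonempty. For $j\in J$ the point $z^j:=p-\ell_j(p)\omega_j$ lies in $\Omega_j$ and has $j$th coordinate $p_j$.

The intervals $I_j^+$, $j\in J$, are pairwise disjoint. Indeed, if $t\in I_i^+\cap I_j^+$ with $i<j$, then $\|z^i-z^j\|\le2\theta^{1/2}t$. But (P2) gives $\|z^i-z^j\|\ge\theta p_j\ge\theta^{-1/2}t$.

Take smooth cutoffs $\phi_j$ with values in $[0,1]$, equal to $1$ on $I_j$ and supported in $I_j^+$, whose first two derivatives with respect to $\log t$ are $O(1/|\log\theta|)$. Put

$$U(t):=u+7\Lambda^2\sum_{j\in J}\phi_j(t)\,\omega_j.$$

For (A1) it remains to show that $p_j\le4\|v\|$ for $j\in J$. Since $\|p-z^j\|\le\theta^{5/2}p_j$, (3.3) shows that $p\notin B_i$ for $i>j$. Also $p\notin B_j$, because $p_j\le\theta^4S_j$. Thus $f_{k-1}=f_{j-1}$ near $p$. The rotational symmetry in (P1) now gives

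$$v_j=p_j\,D^2f_{j-1}(p)[e_k]\ge p_j/4.$$

*Verification of* (A3). Suppose that $x\in\Omega_j$ and $\|x-\gamma(t)\|<3\theta t$. Then $t/2\le x_k\le x_j/20$ and $p_j=x_j+O(\theta t)>0$. Moreover,

$$\ell_j(\gamma(t))<3\Lambda\theta t.\tag{3.5}$$

On the other hand, whenever $U(t)=U_1+a\omega_j$ with $a\ge0$, we have

$$\ell_j(\gamma(t))\ge\ell_j(p+te_k+\theta ta\omega_j)-\Lambda\theta t\|U_1\|\ge\theta t(a-\Lambda\|U_1\|).\tag{3.6}$$

*Case 1: $p_j\le\theta^4S_j$.* If $t\in I_j$, then (3.6) with $a=7\Lambda^2$ and $U_1=u$ contradicts (3.5). If $t\notin I_j$, the Pythagorean theorem and $\tilde R_j(p_j)\le2\theta p_j$ give

$$\ell_j(p+te_k)\ge\max\Big\{\ell_j(p),\ \min\Big\{\frac{t^2}{8\theta p_j},\frac t2\Big\}\Big\}\ge\frac{\theta^{3/4}t}8.$$

Since $\gamma(t)=p+te_k+O(\theta t)$, this also contradicts (3.5).

*Case 2: $p_j>\theta^4S_j$.* The point $p$ is within $O(\theta t)$ of the projection of $x$ onto $H_{k-1}$. Hence $j=j_0$ by (3.3). If $U(t)=u$, then (3.6) with $a=5\Lambda$ and $\|U_1\|=2$ contradicts (3.5).

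Otherwise $t\in I_i^+$ for some $i\in J$, and $i\ne j$. Then $\|x-z^i\|\le2t$. But (P2) and $x_j\ge\|p\|/2$ give

$$\|x-z^i\|\ge\theta\min\{x_j,p_i\}\ge\theta p_i/2\ge\theta^{-1/2}t/2,$$

a contradiction. □

### 3.4. The function inside the valley.

Let $x=\gamma(t)+r\omega\in V_k$, where $r>0$ and $\omega\perp e_k$ is a unit vector. Write a direction as $h=\alpha\gamma'(t)+\beta\omega+h^\circ$ with $h^\circ\perp e_k,\omega$. Differentiation gives

$$D^2f_k(x)[h]=D^2\hat f(x)[h]-D^2G[(\alpha,\beta)]+G_r\langle\omega,\gamma''\rangle\alpha^2-\frac{G_r}r\|h^\circ\|^2.\tag{3.7}$$

Since $\frac14\le A''\le2\Lambda$, the second derivatives of $G$ are bounded by $1/c$. By (A1),

$$|G_r|\,\|\gamma''\|=O(1/|\log\theta|),\qquad\gamma''=0\ \text{ for }t\ge t_0/2.\tag{3.8}$$

**Lemma 9.** *The form* (3.7) *is at least $c\|h\|^2$ on a closed hyperplane. It is at most $-c\|h\|^2$ on a line contained in $\operatorname{span}\{\gamma',\omega\}$. Moreover, $f_k\ge c\|\cdot\|^2$ on $V_k$.*

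*Proof.* In the first three cases we use the notation of Lemma 3.

*Case 1: $t\le\theta^4$.* Here $R=\theta t(1+O(\theta))$, $tR'/R=1+O(\theta)$, and $t^2R''/R=O(\theta)$. Thus $\kappa=O(\theta)$ and $\lambda\ge1/(16\theta^2)$. In particular, $\omega$ is a negative direction.

Put $\nu:=2A(m'/m)^2$ and $a:=D^2\hat f(x)[e_k]$. If $a_1\le A''\le a_2$ on $[0,t]$, then

$$\nu=\frac{2(tA'-A)^2}{t^2A}+O(\theta)\ge\frac{a_1^2}{a_2}+O(\theta).$$

So $\nu\ge1/(40\Lambda)$ in all cases. We claim that

$$A''(t)-a\le\nu/2.\tag{3.9}$$

Suppose first that the cross-section of $V_k$ at $t$ meets none of the sets $W_j\cap\{x_j\ge t_1S_j\}$, $j<k$. On this cross-section $D^2\hat f=D^2f_0+O(\theta)$, and $D^2f_0$ oscillates by $O(\theta)$. Hence $A''(t)-a=o(1)$.

Suppose next that it meets one of these sets. Then $t\le2S_j$, and by (A1) the cross-section and $\gamma([0,t])$ lie in the annulus $1+\frac2K\le\|\cdot\|/S_j\le\frac32$. There $D^2f_0=(K+1)I$. By (3.4) and Lemma 5(d), the number $a$ and the values of $A''$ on $[0,t]$ lie in $[0.9K,1.1K]$. Thus $\nu\ge0.7K$, and (3.9) follows again.

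Now restrict (3.7) to the hyperplane $\beta=\kappa\alpha$, on which $h=\alpha(e_k+O(\theta))+h^\circ$. By (2.1), (3.8), and $m/r\ge\lambda$, the form is at least

$$D^2\hat f(x)[h]-\big((1-\rho)^2(A''-\nu)+o(1)\big)\alpha^2+\lambda(1-\rho)\|h^\circ\|^2.$$

If $1-\rho\le\theta^{1/2}$, this is at least $\|h\|^2/5$. Otherwise $\lambda(1-\rho)\ge\theta^{-3/2}/16$, and the last term absorbs the mixed terms. By (3.9) we then obtain the lower bound

$$\big(\min\{\tfrac14,\tfrac\nu2\}-o(1)\big)\alpha^2+\|h^\circ\|^2.$$

*Case 2: $\theta^4\le t\le\frac14$.* Here $D^2\hat f=I$. This already holds on the axis beyond a time $O(\theta^5)$. Hence $A,A',A''$ equal $t^2/2,t,1$ up to factors $1+o(1)$.

Also $1\le tR'/R\le\frac32$ and $0\le t^2R''/R\le\frac34$. So (2.1) gives $Q\le\frac34+o(1)$, and the form is at least $\|h\|^2/8$ on the hyperplane $\beta=\kappa\alpha$. Since $\lambda\ge2$, the direction $\omega$ is negative.

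*Case 3: $\frac14\le t\le t_1$.* Here $\gamma''=0$, $G_r\le0$, $P_r\ge r$, and

$$D^2\hat f(x)[h]=D^2P[(\alpha,\beta)]+(P_r/r)\|h^\circ\|^2+o(1)\|h\|^2.$$

The functions $A,R$ differ from $A_*,R_*$ by $o(1)$ in $C^2$. Both assertions on the form follow from Lemma 5(b) and compactness in $(t,\rho)$.

*Case 4: $t_1\le t<t_2$.* By (3.4) the form equals $D^2F[(\alpha,\beta)]+(F_r/r)\|h^\circ\|^2$. Lemma 5(c) gives $F_{rr}\ge K/2$, so we may take the hyperplane $\alpha=0$. It also gives

$$F_{tt}=F^*_{tt}+\psi''w+2\psi'w_t+\psi w_{tt}\le-r-\delta w+o(1)r\le-\delta.$$

So $\gamma'$ is a negative direction.

It remains to bound $f_k$ from below. In Cases 1 and 2, $f_k$ is concave along each radius of a cross-section. At the outer end of the radius it equals $f_{k-1}\ge\sigma^2\|\cdot\|^2$. In Cases 3 and 4, $f_k$ increases along each radius. In Case 4 this is (3.4), and in Case 3 the derivative is at least $r+m(1-\rho)-o(1)>0$.

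On the axis, (3.1) and (3.2) give $\psi(t)\ge c\|\gamma(t)\|^2$. Since all points of a cross-section have comparable norms, the bound follows. □

**Lemma 10.** *Property* (P4) *holds.*

*Proof.* Off the axis, Lemma 9 and the spectral theorem show that $D^2f_k(x)$ has no spectrum in $(-c,c)$. So only points $x=\gamma(t)$, $0<t<t_2$, remain. With $m(t):=-G_r(t,0)>0$, the subgradients at such a point are

$$\nabla\hat f(\gamma(t))-A'(t)e_k+\mu-\langle\mu,\gamma'(t)\rangle e_k,\qquad\mu\perp e_k,\quad\|\mu\|\le m(t).\tag{3.10}$$

Write a unit vector as $e=\alpha\gamma'(t)+\hat e$ with $\hat e\perp e_k$. We look for a curve in $\operatorname{Gr}\partial f_k$, of uniformly bounded speed, along which the scalar product of the subgradient with $e$ increases at a uniformly positive rate.

Varying $\mu$ in a direction $\xi$ gives the rate $\langle\hat e,\xi\rangle$. Varying $t$, with $\mu/m(t)$ fixed, changes the subgradient with a bounded velocity whose scalar product with $\gamma'$ is $-\tilde d$. Here

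$$\tilde d:=d+\langle\mu,\gamma''\rangle\in[\delta,3]$$

by (3.8) and the choice of $d$. If $\|\mu\|<m$, these two variations suffice: use the first unless $\hat e$ is small, and the second otherwise.

Now let $\mu=m\omega$ with $\|\omega\|=1$. The first variation is available for $\langle\xi,\omega\rangle\le0$. It suffices unless $\hat e$ is within a small constant $c_1$ of $\beta\omega$ for some $\beta\ge0$. In that situation we may also leave the axis along $\gamma(t)+r\omega$, $r\ge0$.

The limit of (3.7) on $\operatorname{span}\{\gamma',\omega\}$, as $r\downarrow0$, has a uniformly bounded matrix

$$\begin{pmatrix}-\tilde d&Y\\ Y&Z\end{pmatrix},\qquad\text{with }Y^2+\tilde dZ\ge c\ \text{ by Lemma 9}.$$

Up to errors bounded by a constant times $c_1$, varying $t$ gives the rates $\pm a_1$ and leaving the axis gives the rate $a_2$, where

$$a_1=-\tilde d\alpha+Y\beta,\qquad a_2=Y\alpha+Z\beta.$$

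We have $Ya_1+\tilde da_2=(Y^2+\tilde dZ)\beta\ge c\beta$. If $|a_1|$ and $(a_2)_+$ were both small, then $\beta$ would be small, and hence so would $\alpha$. This is impossible because $\|e\|=1$. So $\max\{|a_1|,a_2\}$ has a positive lower bound independent of small $c_1$, and it remains to choose $c_1$ small enough. □

This completes the proof of Proposition 6.

### 3.5. The main result.

**Theorem 11.** *Let $H$ be an infinite-dimensional real Hilbert space. There are a Fréchet differentiable function $\varphi:H\to\mathbb R$ with globally Lipschitz gradient and constants $c,\kappa>0$ such that*

(i) *$\varphi(0)=0$ and $\varphi(x)\ge c\|x\|^2$ for all $x$;*

(ii) *$\operatorname{dist}(x,(\nabla\varphi)^{-1}(\eta))\le\kappa\|\eta-\nabla\varphi(x)\|$ for all $x,\eta\in H$;*

(iii) *every neighborhood of $0$ contains infinitely many critical points of $\varphi$.*

*Thus $\nabla\varphi$ is metrically regular, but not strongly regular, at the global minimizer of $\varphi$.*

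*Proof.* We may assume that $H=\ell^2$, since $\frac12\|\cdot\|^2$ can be added on an orthogonal complement. Fix $\theta$ as in Proposition 6.

Each point lies in at most one $\Omega_k$ and at most one $B_k$. Hence $f:=\lim f_k$ exists pointwise, and $f=f_k$ on $\Omega_k$. By (P3), (P4), and $G\ge0$,

$$c\|x\|^2\le f(x)\le\Lambda\|x\|^2.\tag{3.11}$$

*Weak convexity.* Each profile $G$ is $C^{1,1}$ in $(t,r)$, with uniformly bounded second derivatives and $G_r\le Kr$. Consider a line that avoids the origin and the first $k$ axes. Along it $f_k$ is locally $C^{1,1}$. The computation (3.7), together with (3.8), bounds its second derivative from below by a constant $-L$ independent of $k$. Such lines are dense, so $f_k+\frac L2\|\cdot\|^2$ is convex. The same is then true of $f$, which is continuous by (3.11).

*Openness.* We show that every $(x,\bar v)\in\operatorname{Gr}\partial f$ is $c$-open. If $x\in\operatorname{int}\Omega_k$ for some $k$, this follows from (P4) on $V_k$ and from (P3) on the double cone.

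Let $x$ lie in no $\operatorname{int}\Omega_k$. Then every neighborhood of $x$ meets infinitely many $\Omega_k$. Otherwise, as these sets are closed and disjoint, some nonempty open set would miss all of them. That is impossible, because every $p^k$ lies in one of them.

Choose $x^k\in\Omega_k$ with $x^k\to x$ along a subsequence. Then $\|x^k-p^k\|\le2\langle x^k,e_k\rangle\to0$. So the tips $p^k$ converge to $x$. Put $v^k:=\nabla f_{k-1}(p^k)$.

Fix a unit vector $e$. For $0<t\le\|p^k\|$ put $\epsilon:=t/(8\theta)$, so that $\epsilon\le m_k(t)$. Taking $\mu=\epsilon(e-\langle e,e_k\rangle e_k)$ in (3.10) gives $v'\in\partial f(\gamma_k(t))$ with

$$\|v'-v^k-\epsilon e\|\le\epsilon\,(O(\theta)+|\langle e,e_k\rangle|),\qquad\|\gamma_k(t)-p^k\|=O(\theta\epsilon).\tag{3.12}$$

Note that $\langle e,e_k\rangle\to0$.

Suppose that $x\ne0$. A neighborhood of $x$ meets only finitely many balls $B_i$. So, for large $j$, we have $f\le f_j$ near $x$, with equality at $x$. The function $f_j$ is differentiable at points outside the open valleys, and its gradient is continuous on that set. This includes the ends of the valley axes, where $G_r=0$. Therefore $\bar v=\nabla f_j(x)$ and $v^k=\nabla f_j(p^k)\to\bar v$. In (3.12) we take $t$ small and then $k$ large.

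Suppose that $x=0$. Then $\bar v=0$ by (3.11), and $\|v^k\|\le\Lambda\|p^k\|$. We take $t=\|p^k\|$ with $k$ large.

In both cases we obtain, for arbitrarily small $\epsilon$, a pair $(x',v')\in\operatorname{Gr}\partial f$ with $\|x'-x\|\le\epsilon$ and $\|v'-\bar v-\epsilon e\|\le\epsilon/2$. So $(x,\bar v)$ is $\frac15$-open, and Lemma 2 applies to $f$.

*Critical points.* The origin lies in no $\Omega_k$, so the tips accumulate at it. Their scales $S_k$ then tend to $0$. By Lemma 7, each corresponding $\operatorname{int}\Omega_k$ contains a critical point of $f$ of norm at most $2S_k$.

*Smoothing.* Let $\varphi(z):=\min_x\{f(x)+L\|z-x\|^2\}$. Completing the square reduces this to the Moreau envelope of a convex function; see [2]. Thus $\varphi$ has a Lipschitz gradient, and

$$(\nabla\varphi)^{-1}(\eta)=(\partial f)^{-1}(\eta)+\eta/(2L).$$

This identity gives (ii) and (iii). Assertion (i) follows from (3.11). □

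*Remark 12.* A function with Lipschitz gradient is prox-regular and subdifferentially continuous. So Theorem 11 disproves the statement of [6, Conjecture 4.7] when it is posed in an infinite-dimensional Hilbert space. By (iii), the minimizer need not even be an isolated critical point.

## 4. Extension to conic programs.

As in [14], a feasible point $z^*$ of (CP) is called *nondegenerate* if the range of $Dg(z^*)$ and $\operatorname{lin}T_{\mathcal K}(g(z^*))$ together span the whole space. In the next result the functions $q,g$ are as smooth as possible, and the failure is caused by the cone alone.

**Theorem 13.** *Let $H$ be an infinite-dimensional real Hilbert space. There is a problem* (CP) *on $H\times\mathbb R$, with a continuous quadratic $q$, a continuous affine $g$, and a closed convex cone $\mathcal K\subset H\times\mathbb R^2$, such that*

(i) *$z^*=0$ is the unique global solution, and it is nondegenerate;*

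(ii) *$S^e$ has the Aubin property around $((0,0),(z^*,y^*))$, where $y^*$ is the unique multiplier, and $S$ has the Aubin property around $(0,z^*)$;*

(iii) *$z^*$ is not isolated in $S(0)$, and the KKT system is not strongly regular at $(z^*,y^*)$.*

*Proof.* Take $\varphi$ from Theorem 11, and let $L$ be a Lipschitz constant of $\nabla\varphi$. Then $\vartheta:=\varphi+\frac L2\|\cdot\|^2$ is convex. Let $C$ be its epigraph and $\mathcal K$ the closed cone generated by $C\times\{1\}$. For $z=(x,s)$ put

$$q(z):=s-\tfrac L2\|x\|^2,\qquad g(z):=(x,s,1).$$

The feasible set is $C$, and $q(z)=\varphi(x)+(s-\vartheta(x))$. So $0$ is the unique solution. It is nondegenerate because $\pm g(0)\in T_{\mathcal K}(g(0))$.

Let $\eta=(\eta_1,\eta_2)$ and $b=(b_1,b_2,b_3)$ be small, and write $g(z)+b=(1+b_3)(x',s',1)$. The normals to $\mathcal K$ at this point are

$$y=(y',-\langle y',(x',s')\rangle),\qquad y'\in N_C(x',s').$$

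Put $\lambda:=1-\eta_2>0$. The KKT conditions say that $s'=\vartheta(x')$, $y'=\lambda(\nabla\vartheta(x'),-1)$, and

$$\nabla\varphi(x')-ax'=\xi,\qquad a:=\frac{L(\eta_2+b_3)}\lambda,\quad\xi:=\frac{\eta_1-Lb_1}\lambda.\tag{4.1}$$

Thus $(z,y)$ is a locally Lipschitz function of $(x',\eta,b)$, and $y^*=(0,-1,0)$.

By Milyutin's perturbation theorem [9], adding an $\epsilon$-Lipschitz map to a continuous map that is globally metrically regular with constant $\kappa<1/\epsilon$ gives a globally metrically regular map with constant $\kappa/(1-\kappa\epsilon)$. Hence $\nabla\varphi-\tilde aI$ has constant $2\kappa$ for $|\tilde a|\le1/(2\kappa)$.

If $x'$ solves (4.1) for $(a,\xi)$, its distance to the solution set for $(\tilde a,\tilde\xi)$ is therefore at most

$$2\kappa\,(|a-\tilde a|\,\|x'\|+\|\xi-\tilde\xi\|).$$

This proves (ii) for $S^e$ and, with $b=0$, for $S$. For $(\eta,b)=0$, equation (4.1) reads $\nabla\varphi(x')=0$. So (iii) follows from Theorem 11(iii). □

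## 5. Conclusions.

In an infinite-dimensional Hilbert space, minimality does not turn the Aubin property into strong regularity. This remains so under global minimality, quadratic growth, $C^{1,1}$ smoothness, and global metric regularity (Theorem 11). It also remains so for nondegenerate conic programs with quadratic objective and affine constraint (Theorem 13). Any Hilbert space version of the equivalence studied in [14] therefore needs an additional assumption on the cone or on the data.

The construction uses infinitely many disjoint valleys of fixed aperture and comparable length in a bounded set, which is impossible in $\mathbb R^n$. It does not decide the conjecture of [6] for nondefinable functions in finite dimensions. It does show that a proof of that conjecture would have to use finite dimensionality in an essential way.
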